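# The exact cost of learning a biomarker before a subgroup randomization test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial can select a subgroup and then analyse it with an ordinary randomization test, provided the selection is suitably blind to the assignments being tested. If the biomarker must also be learned, some benefiting patients may have to be left out of the test. We determine exactly how many, when one of exponentially many independent ordinal biomarkers is predictive. We first characterize the selection rules after which unadjusted tests are valid. We then give a single-letter formula for the optimal trade-off between the number of candidate biomarkers and the share of benefiting patients lost, with a converse over all such rules. No rule that unblinds patients one at a time, however adaptively, improves on outcome-stratified sample splitting. A new non-sequential rule, in which each candidate is audited on its own random subsample, attains the optimum. In some models it loses no benefiting patient while every sequential rule loses almost all of them.

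## 1 Introduction

Gao (2025) calls a subgroup selection *self-contained* if the assignments of the unselected patients determine it. After such a selection, the usual randomization test on the selected patients is exactly valid. For a single given biomarker, Gao unblinds patients from the lowest value upward and stops when the effect turns positive, so that little of the benefiting subgroup is used up.

Often the biomarker is not given. Gao raises this as an open problem and sketches an iterative solution. Chiseling (Cheng, Spector and Janson, 2025) and AdaSplit (Zhang and Gao, 2025) also learn from patients as they are unblinded. Each of these methods gives up some benefiting patients in order to learn who benefits. We ask how large this loss has to be, and whether sequential unblinding minimizes it.

### 1.1 Motivating example: a biomarker panel

A trial measures $p$ candidate biomarkers, one of which modifies the treatment effect. Let $n_0$ be the number of patients needed to identify it from fully unblinded data. Table 1 shows the smallest share of the benefiting patients that must be left out of the final test. The entries are limits for large panels and weak effects, derived in Section 5.

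**Table 1.** Share of benefiting patients lost.

| Biomarker | Trial size | Sample splitting | Best sequential rule | Best valid rule |
|---|---|---|---|---|
| Two levels, half benefit | $2n_0$ | 50% | 50% | 33% |
| Deciles, linear effect, top decile benefits | $1.7n_0$ | 59% | 59% | 0% |

### 1.2 Proposal overview

Validity does not require that the selection be reachable one patient at a time. We use this freedom as follows.

1. **Selection.** Each candidate biomarker sets aside the patients it would exclude, together with a random audit sample of those it would include. It is judged on these patients' assignments only. It passes if it fits them and no rival explains much more. A candidate and its audit sample are then reported with probability proportional to their weight, using a normalizer that does not depend on the assignments.
2. **Inference.** An ordinary randomization test is applied to the remaining patients.

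Theorem 1 shows that this procedure is optimal among all rules that permit an unadjusted test, and computes the optimum. Theorem 2 computes the optimum for sequential rules, which is attained by sample splitting.

**Organization.** Section 2 states the problem and reviews earlier work. Section 3 gives the method, Section 4 its validity and optimality, and Section 5 closed forms. Section 6 discusses limitations. The Appendix contains an extension and all proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $z_{\mathcal S}=(z_i)_{i\in\mathcal S}$. Entropy, mutual information and Kullback–Leibler divergence are $H$, $I$ and $D$, in nats. Distances between laws are in $\ell_1$.

## 2 Problem formulation

### 2.1 Potential outcome model

Unit $i\in[n]$ has biomarkers $X_{i1},\dots,X_{ip}$ in a finite set $\mathcal X$, and potential outcomes $Y_i(0),Y_i(1)$ in a finite set $\mathcal Y\subset\mathbb R$. Write $\mathbf X$ for the biomarker matrix, $\mathbf X_j$ for its $j$th column, and $W$ for $\mathbf X$ together with all potential outcomes. The assignments $\mathbf Z=(Z_i)$ are i.i.d. with law $\pi=\mathrm{Bernoulli}(e)$, $0<e<1$, independently of $W$. The observed outcomes are $\mathbf Y=(Y_i(Z_i))$.

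### 2.2 Randomization inference

A *selection rule* reports a biomarker $\hat\jmath$ and an analysis set $\hat{\mathcal S}\subseteq[n]$. The report $(0,\emptyset)$ means that nothing is selected. Let $v_{j,\mathcal S}(\mathbf x,\mathbf y,\mathbf z)$ be the probability of reporting $(j,\mathcal S)$ given the observed data. After this report we test
$$H_{\mathcal S}:\ Y_i(1)=Y_i(0),\qquad i\in\mathcal S .$$

An *unadjusted test* of level $\alpha$ is a rejection probability $\phi(\mathbf x,\mathbf y,\mathbf z)\in[0,1]$ whose average over $\mathbf z_{\mathcal S}\sim\pi^{\otimes\mathcal S}$ is at most $\alpha$, for every $(\mathbf x,\mathbf y,\mathbf z_{\mathcal S^c})$. Re-randomizing within $\mathcal S$ gives such a test for any statistic. We require
$$\mathbb E\big[\phi\mid W,\ (\hat\jmath,\hat{\mathcal S})=(j,\mathcal S)\big]\le\alpha\quad\text{for every $W$ satisfying }H_{\mathcal S},\tag{1}$$
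whenever the report has positive probability.

### 2.3 Benefiting subgroup

Validity will not depend on a model. For power we use the following one.

The entries $X_{ij}$ are i.i.d. with law $\mu$, and the predictive index $\theta$ is uniform on $[p]$ and independent of them. Given $(\mathbf X,\theta)$, units are independent and $Y_i(z)$ has law $P(\cdot\mid X_{i\theta},z)$. Thus $(X_{i\theta},Y_i,Z_i)$ is a copy of a generic triple $(X,Y,Z)$ with law
$$P(x,y,z)=\mu(x)\pi(z)P(y\mid x,z).$$
We assume that $P$ is strictly positive and known; Appendix A relaxes the second assumption. We let $n\to\infty$ with
$$n^{-1}\log p\to\rho>0 .$$
With all data unblinded, Shannon's coding theorem says that $\theta$ can be identified if $\rho<I(X;Y,Z)$ and cannot if $\rho>I(X;Y,Z)$. So $n_0=\log p/I(X;Y,Z)$.

Let $\mathcal X_+$ be the set of levels with a positive average treatment effect, and $\mathcal X_-$ its complement. Assume $q=\mu(\mathcal X_+)\in(0,1)$. The benefiting subgroup is $\mathcal S^*=\{i:X_{i\theta}\in\mathcal X_+\}$. For $t\in[0,1)$, *success with loss $t$* is the event
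$$\mathcal E_t=\big\{\hat\jmath=\theta,\ \ \hat{\mathcal S}\subseteq\mathcal S^*,\ \ |\hat{\mathcal S}|\ge(1-t)|\mathcal S^*|\big\}.$$
On $\mathcal E_0$, the test is identical to that of an oracle who knows the benefiting subgroup.

### 2.4 Literature

#### 2.4.1 Subgroup selection and selective inference

Sample splitting goes back to Cox (1975). The closest works to ours are Gao (2025), Cheng et al. (2025) and Zhang and Gao (2025), all of which unblind sequentially. Another approach allows any selection and adjusts the reference distribution (Fithian, Sun and Taylor, 2014; Freidling, Zhao and Gao, 2024). Adjusted tests are outside our scope. Chakraborty, Lee and Katsevich (2026) compute the power of particular masking methods in a normal means problem. We know of no earlier result giving the exact optimum over all selections that permit an unadjusted test.

#### 2.4.2 Selections that are not sequential

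Definition 1 below is Rubin's (1976) missing-at-random condition, with the tested assignments playing the missing data. Robins and Gill (1997) showed that some missing-at-random mechanisms cannot be generated sequentially. The same condition is the constraint in the partition bound of Jain and Klauck (2010). Its deterministic version defines subcube partitions and stopping sets, which also need not be sequential (Kothari, Racicot-Desloges and Santha, 2015; Khezeli, 2026). These works establish that the classes differ. We compute what the difference is worth in a statistical problem.

#### 2.4.3 Coding theory

Our proofs borrow random list decoding (Elias, 1957), symmetrization (Csiszár and Narayan, 1988) and strong soft covering (Wyner, 1975; Cuff, 2016). Selecting a candidate by comparing it with every rival goes back to Le Cam (1973) and Birgé (1983).

## 3 Method

### 3.1 Subgroup selection

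**Definition 1.** A rule is *ignorable* if $v_{j,\mathcal S}(\mathbf x,\mathbf y,\mathbf z)$ does not depend on $\mathbf z_{\mathcal S}$, for every $(j,\mathcal S)$.

A deterministic ignorable rule is self-contained in Gao's sense whenever the null holds on the selected set. As in Gao's framework, a rule may use all the blinded outcomes $\mathbf Y$.

**Definition 2.** A rule is *sequential* if it unblinds assignments one at a time and finally reports $\hat\jmath$ and a set $\hat{\mathcal S}$ of units that are still blinded. Each decision may use $\mathbf X$, $\mathbf Y$, the assignments unblinded so far, and external randomness.

Sequential rules are ignorable. They include sample splitting, both of Gao's algorithms, AdaSplit, and chiseling with one final test.

An *unblinding profile* is a function $r:\mathcal X\times\mathcal Y\to[0,1]$. Let $\tilde Z$ equal $Z$ with probability $r(X,Y)$, and equal the symbol $*$ otherwise. Write $\tilde P_r$ for the law of $(X,Y,\tilde Z)$. For a set $\mathcal S$, let $\tilde{\mathbf Z}^{\mathcal S}$ be $\mathbf Z$ with the entries in $\mathcal S$ replaced by $*$.

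**Algorithm 1 (audited selection).** The inputs are the data, a profile $r$ equal to $1$ on $\mathcal X_-\times\mathcal Y$, and constants $\gamma,\lambda>0$.

1. Give each pair $(j,\mathcal S)$, $j\in[p]$, the weight
$$w_j(\mathcal S)=\prod_{i\notin\mathcal S}r(X_{ij},Y_i)\prod_{i\in\mathcal S}\{1-r(X_{ij},Y_i)\}.$$
2. Set $a_j(\mathcal S;\mathbf Z)=1$ if both checks below hold, and $0$ otherwise.
   - (a) The empirical law of $(\mathbf X_j,\mathbf Y,\tilde{\mathbf Z}^{\mathcal S})$ is within $\gamma$ of $\tilde P_r$.
   - (b) For every $k\ne j$, the empirical mutual information between $\mathbf X_k$ and $(\mathbf X_j,\mathbf Y,\tilde{\mathbf Z}^{\mathcal S})$ is at most $\lambda$.
3. Compute
$$N=\max\Big\{1,\ \max_{\mathbf z\in\{0,1\}^n}\sum_{j,\mathcal S}w_j(\mathcal S)a_j(\mathcal S;\mathbf z)\Big\}.$$
4. Report $(j,\mathcal S)$ with probability $w_j(\mathcal S)a_j(\mathcal S;\mathbf Z)/N$. With the remaining probability report $(0,\emptyset)$.

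The weights and $N$ depend only on $(\mathbf X,\mathbf Y)$, and $a_j(\mathcal S;\cdot)$ does not depend on $\mathbf Z_{\mathcal S}$. The rule is therefore ignorable for all inputs, even though running it reads every assignment. The main work is to show that $N$ is close to $1$, although it is a maximum over all $2^n$ assignment vectors.

### 3.2 Conditional randomization test

Given a report $(j,\mathcal S)$, choose any statistic and redraw $\mathbf Z_{\mathcal S}$ from the design, holding everything else fixed. This is Gao's test, unchanged. Under Algorithm 1, $\mathcal S$ lies within the subgroup $\{i:X_{ij}\in\mathcal X_+\}$, so rejecting $H_{\mathcal S}$ also rejects the null for that whole subgroup.

## 4 Theoretical properties

### 4.1 Validity

**Proposition 1.** A rule satisfies (1) for every $\alpha$ and every unadjusted test of level $\alpha$ if and only if it is ignorable.

Sufficiency is a standard conditioning argument (Basse, Feller and Toulis, 2019; Gao, 2025). Necessity shows that the converse below covers every rule that permits unadjusted tests.

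### 4.2 Power analysis

The profiles with loss at most $t$ form the set
$$\mathcal R_t=\{r:\ \mathbb E[r(X,Y)\mid X\in\mathcal X_+]\le t\}.$$
Two quantities limit what a profile can achieve. The first is
$$A(r)=I(X;Y)+\min_{Q}\ \mathbb E\Big[r(X,Y)\,D\big(P(\cdot\mid X,Y)\,\big\|\,Q(\cdot\mid Y)\big)\Big],$$
where $P(\cdot\mid x,y)$ and $Q(\cdot\mid y)$ are laws of $Z$. It governs how many candidates can fit by chance.

The second concerns data in which two candidates both look predictive. Let $\mathcal T_t$ be the set of laws $T$ of $(X,X',Y,Z)$ such that

- $T$ is invariant under exchanging $X$ and $X'$;
- $T(x,y)=P(x,y)$ for all $x,y$;
- $T(z\mid x,y)=P(z\mid x,y)$ for all $x$ if $t>0$, and for all $x\in\mathcal X_-$ if $t=0$.

Mask $Z$ using $r(X,Y)$ as before, and put
$$b(r,T)=I_T(X';X,Y,\tilde Z),\qquad B_t(r)=\min_{T\in\mathcal T_t}b(r,T).$$
If $B_t(r)<\rho$, each of the two candidates can mistake the other for a chance finding. Define
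$$C(t)=\max_{r\in\mathcal R_t}\min\{A(r),B_t(r)\},\qquad \bar C(t)=\max_{r\in\mathcal R_t}A(r).$$

**Theorem 1 (all valid rules).** Fix $t\in[0,1)$.

1. If $\rho<C(t)$, then Algorithm 1 with suitable $r,\gamma,\lambda$ has $\mathbb P(\mathcal E_t)\to1$. For $t=0$ it is deterministic and $N=1$.
2. If $\rho>C(t)$, then every sequence of ignorable rules has $\limsup\mathbb P(\mathcal E_t)\le1/2$.
3. If $\rho<\bar C(t)$, some sequence of ignorable rules has $\liminf\mathbb P(\mathcal E_t)>0$. If $\rho>\bar C(t)$, every such sequence has $\mathbb P(\mathcal E_t)\to0$.

Now consider profiles $r(x,y)=s(y)$ that ignore the biomarker. They describe sample splitting stratified by outcome. Let
$$C_{\rm seq}(t)=\max_{s\in\mathcal R_t}A(s),\qquad A(s)=I(X;Y)+\sum_yP(y)s(y)\,I(X;Z\mid Y=y).$$

**Theorem 2 (sequential rules).** Fix $t\in[0,1)$. If $\rho<C_{\rm seq}(t)$, outcome-stratified sample splitting has $\mathbb P(\mathcal E_t)\to1$. If $\rho>C_{\rm seq}(t)$, every sequence of sequential rules has $\mathbb P(\mathcal E_t)\to0$.

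The reason is that a sequential rule cannot tell who benefits until it has nearly identified $\theta$. By then the loss has been incurred. The next result compares the two thresholds.

**Proposition 2.**

1. $C_{\rm seq}(0)=I(X;Y)$. Moreover, $C(0)>C_{\rm seq}(0)$ if and only if $P(\cdot\mid x,y)\ne P(\cdot\mid x',y)$ for some $y$ and some $x,x'\in\mathcal X_-$.
2. If $\mathcal Y=\{0,1\}$, then $C(t)>C_{\rm seq}(t)$ for all $t\in(0,1)$, except possibly the two values $P(Y=y\mid X\in\mathcal X_+)$.

Part 1 says that unblinding helps at no cost exactly when the biomarker is informative among the patients who do not benefit.

## 5 Examples

Take binary outcomes, $e=1/2$, and
$$P(Y=1\mid x,z)=\tfrac12+(z-\tfrac12)\,\delta g(x),$$
so that the treatment effect is $\delta g(x)$ with $\delta>0$. Write $I_\delta=I(X;Y,Z)$.

**Proposition 3.** In this model $C_{\rm seq}(t)=tI_\delta$. As $\delta\to0$,
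$$\frac{C(0)}{I_\delta}\to\frac{(1-q)^2}{1+q}\cdot\frac{\operatorname{Var}\{g(X)\mid X\in\mathcal X_-\}}{\operatorname{Var}g(X)}.\tag{2}$$
If the biomarker has two levels and $m=\max(q,1-q)$, then
$$\frac{C(t)}{I_\delta}\to\frac{t}{m+(1-m)t}.\tag{3}$$

Let $n=\kappa n_0$ with $\kappa>1$, that is, $\rho=I_\delta/\kappa$. The best sequential loss is then $1/\kappa$. For a two-level biomarker, (3) gives the optimal loss $m/(\kappa-1+m)$. This is the first row of Table 1.

For $K$ equally likely levels and $g(x)=x-(K-1)$, only the top level benefits. When $K=10$, the limit (2) is $0.595$, which exceeds $1/1.7$. This is the second row.

As $K\to\infty$, the limit (2) tends to $1$. So for every $\varepsilon>0$ there is a model with $n=(1+\varepsilon)n_0$ in which Algorithm 1 reproduces the oracle test with probability tending to one. In the same model, no sequential rule that identifies $\theta$ can keep more than a share $\varepsilon/(1+\varepsilon)$ of the benefiting patients.

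## 6 Discussion

Theorems 1 and 2 give the exact cost of learning a biomarker while keeping the randomization test unadjusted. Sequential unblinding is in general suboptimal, and the gap can be nearly the whole benefiting subgroup.

The results have four limitations. First, the power statements assume independent biomarkers with finitely many levels. Binning gives achievable rates for continuous biomarkers, but we have not proved a converse for them. Second, the method needs the benefiting levels and the outcome law, or a convex set containing that law, although validity needs neither. Third, for $t>0$ the normalizer takes time exponential in $n$, so the result is information-theoretic. For $t=0$ the rule takes $O(np^2)$ operations. Fourth, for $t>0$ the optimal rule is randomized, and we do not know whether a deterministic rule can attain $C(t)$.

## Appendix A. Method extensions

Let $\mathcal P$ be a compact convex set of strictly positive laws with the same $\mu$, $e$ and $\mathcal X_+$. Replace check (a) by the requirement that the empirical law be within $\gamma$ of $\tilde P_r$ for *some* $P\in\mathcal P$.

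**Proposition 4.** Let $r=1$ on $\mathcal X_-\times\mathcal Y$. If $t>0$, suppose that $r>0$ everywhere and $\mathbb E_P[r\mid X\in\mathcal X_+]<t$ for all $P\in\mathcal P$. If $t=0$, suppose that $r=0$ on $\mathcal X_+\times\mathcal Y$. If $\rho<\inf_{P\in\mathcal P}\min\{A(r),B_t(r)\}$, then the modified algorithm with suitable $\gamma,\lambda$ has $\mathbb P(\mathcal E_t)\to1$ under every $P\in\mathcal P$.

## Appendix B. Proofs

### B.1 Preliminaries

The minimum defining $A(r)$ is attained at
$$Q_r(z\mid y)=\frac{\sum_xP(x\mid y)r(x,y)P(z\mid x,y)}{\sum_xP(x\mid y)r(x,y)},$$
where we take $Q_r(\cdot\mid y)=P(\cdot\mid y)$ if the denominator vanishes. Put
$$\ell_r(x,y,\tilde z)=\log\frac{P(x\mid y)}{\mu(x)}+\mathbf 1\{\tilde z\ne *\}\log\frac{P(\tilde z\mid x,y)}{Q_r(\tilde z\mid y)}.$$
This function is bounded uniformly in $r$, and its mean under $\tilde P_r$ is $A(r)$.

The set $\mathcal T_t$ is convex and compact, and it is nonempty because we may take $X'=X$. Let $T_{x,y}$ and $T_{x,y,z}$ denote conditional laws of $X'$. For $T\in\mathcal T_t$,
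$$b(r,T)=\sum_{x,y}P(x,y)\Big[\{1-r(x,y)\}D(T_{x,y}\|\mu)+r(x,y)\sum_zT(z\mid x,y)D(T_{x,y,z}\|\mu)\Big].\tag{4}$$
So $b$ is affine and nondecreasing in $r$. It also equals $H(\mu)-H(X'\mid X,Y,\tilde Z)$, so it is continuous and convex in $T$. Both $A$ and $B_t$ are continuous, concave and nondecreasing in $r$.

### B.2 Proof of Proposition 1

Under $H_{\mathcal S}$ and given $W$, the vector $\mathbf Y$ is a function of $\mathbf Z_{\mathcal S^c}$. If the rule is ignorable, so is $v_{j,\mathcal S}$. Averaging first over $\mathbf Z_{\mathcal S}$ gives $\mathbb E[\phi v_{j,\mathcal S}\mid W]\le\alpha\,\mathbb E[v_{j,\mathcal S}\mid W]$, which is (1).

Conversely, fix $\mathbf x,\mathbf y$ and take $Y_i(0)=Y_i(1)=y_i$ for all $i$. Let $\alpha=\min_{\mathbf z_{\mathcal S}}\pi^{\otimes\mathcal S}(\mathbf z_{\mathcal S})$. For each $\mathbf z_{\mathcal S^c}$, choose one $\mathbf z_{\mathcal S}$ maximizing $v_{j,\mathcal S}$. Set $\phi=\alpha/\pi^{\otimes\mathcal S}(\mathbf z_{\mathcal S})$ there and $\phi=0$ elsewhere. This is an unadjusted test of level $\alpha$, and (1) gives
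$$\mathbb E\big[\max_{\mathbf z_{\mathcal S}}v_{j,\mathcal S}\mid W\big]\le\mathbb E[v_{j,\mathcal S}\mid W].$$
Every assignment has positive probability, so $v_{j,\mathcal S}$ is constant in $\mathbf z_{\mathcal S}$. ∎

### B.3 Achievability in Theorem 1

Let $\rho<C(t)$. By monotonicity, we may choose an optimal profile equal to $1$ on $\mathcal X_-\times\mathcal Y$. If $t=0$, it vanishes on $\mathcal X_+\times\mathcal Y$. If $t>0$, replace it there by $(1-\varepsilon)r+\varepsilon t/2$ for a small $\varepsilon$. It is then strictly positive and has loss strictly below $t$. In both cases there is $\eta>0$ with
$$\min\{A(r),B_t(r)\}>\rho+4\eta .$$
Set $\lambda=\rho+\eta$.

For any law $T$ of $(X,X',Y,Z)$, let $\Phi(T)$ be the law of $(X,X',Y,\tilde Z)$ after masking with $r(X,Y)$. Let $T^\dagger$ be $T$ with $X$ and $X'$ exchanged. Call $T$ *credible* if some law $O$ within $\gamma$ of $\Phi(T)$ has its $(X,Y,\tilde Z)$-marginal within $\gamma$ of $\tilde P_r$ and satisfies $I_O(X';X,Y,\tilde Z)\le\lambda$.

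**Lemma 1.** For small $\gamma$, the laws $T$ and $T^\dagger$ are never both credible.

*Proof.* Suppose otherwise. Letting $\gamma\to0$ and using compactness, we obtain $T$ such that both $\Phi(T)$ and $\Phi(T^\dagger)$ have marginal $\tilde P_r$ and mutual information at most $\lambda$.

The marginal $\tilde P_r$ determines the law of $(X,Y)$, and it determines the law of $Z$ given $(x,y)$ wherever $r(x,y)>0$. Hence $\bar T=(T+T^\dagger)/2$ belongs to $\mathcal T_t$. Under both $T$ and $T^\dagger$, the variable $X'$ has law $\mu$. Concavity of conditional entropy therefore gives $b(r,\bar T)\le\lambda<B_t(r)$, a contradiction. ∎

For arbitrary vectors $\mathbf y,\mathbf z$, let $u_j(\mathbf y,\mathbf z)$ be the probability that check (a) holds when $\mathcal S\sim w_j$. It depends on $\mathbf X$ only through $\mathbf X_j$.

**Lemma 2.** For small $\gamma$ there are constants $\beta\in(0,1)$ and $L\ge 1$ such that, with probability tending to one,
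$$\max_{\mathbf y,\mathbf z}\sum_{j=1}^pu_j(\mathbf y,\mathbf z)^{1-\beta}\le L .$$

*Proof.* Fix $\mathbf y,\mathbf z$. Draw $\mathbf X_j\sim\mu^{\otimes n}$ and then $\mathcal S\sim w_j$. The terms $\ell_r(X_{ij},y_i,\tilde z_i)$ are independent, and the exponential of each has mean
$$\sum_xP(x\mid y_i)\Big[1-r(x,y_i)+r(x,y_i)\frac{P(z_i\mid x,y_i)}{Q_r(z_i\mid y_i)}\Big]=1 .$$
For small $\gamma$, check (a) forces the sum of these terms to be at least $n(\rho+3\eta)$. Markov's inequality gives $\mathbb Eu_j\le e^{-n(\rho+3\eta)}$.

Define $\beta$ by $(1-\beta)(\rho+3\eta)=\rho+2\eta$. The variables $\xi_j=u_j^{1-\beta}\in[0,1]$ are independent. By Jensen's inequality, $\sum_j\mathbb E\xi_j\le e^{-n\eta}$ for large $n$. Since $\mathbb Ee^{n\eta\xi_j}\le\exp(e^{n\eta}\mathbb E\xi_j)$,
$$\mathbb P\Big(\sum_j\xi_j>L\Big)\le e^{1-Ln\eta}.$$
Take $L=1+\eta^{-1}\log(2|\mathcal Y|)$ and apply a union bound over the $(2|\mathcal Y|)^n$ pairs $(\mathbf y,\mathbf z)$. ∎

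**The normalizer.** Fix $\mathbf X,\mathbf y,\mathbf z$, and let $T_{jk}$ be the empirical law of $(\mathbf X_j,\mathbf X_k,\mathbf y,\mathbf z)$. Since $T_{kj}=T_{jk}^\dagger$, Lemma 1 leaves at most one $j$ for which $T_{jk}$ is credible for all $k\ne j$. That index contributes at most $1$ to the sum defining $N$.

For any other $j$, fix $k$ such that $T_{jk}$ is not credible. If $a_j(\mathcal S;\mathbf z)=1$, the empirical law of $(\mathbf X_j,\mathbf X_k,\mathbf y,\tilde{\mathbf z}^{\mathcal S})$ must be farther than $\gamma$ from $\Phi(T_{jk})$. Under $\mathcal S\sim w_j$, this empirical law is an average of $n$ independent point masses, with mean $\Phi(T_{jk})$. Put $d=3|\mathcal X|^2|\mathcal Y|$. Hoeffding's inequality bounds the probability of such a deviation by $\varepsilon_n=2d\,e^{-2n\gamma^2/d^2}$. Hence
$$\sum_{\mathcal S}w_j(\mathcal S)a_j(\mathcal S;\mathbf z)\le\min(u_j,\varepsilon_n)\le u_j^{1-\beta}\varepsilon_n^{\beta}.$$
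By Lemma 2, $N\le1+L\varepsilon_n^\beta=1+o(1)$ with probability tending to one.

If $t=0$, each $w_j$ is a point mass and the deviation is zero. At most one candidate then passes, for every data set. So $N=1$ and the rule is deterministic.

**The true candidate.** Draw $\mathcal S\sim w_\theta$. The triples $(X_{i\theta},Y_i,\tilde Z_i^{\mathcal S})$ are i.i.d. with law $\tilde P_r$. So check (a) holds with probability tending to one, as does $|\mathcal S|\ge(1-t)|\mathcal S^*|$. The inclusion $\mathcal S\subseteq\mathcal S^*$ always holds.

For $k\ne\theta$, the column $\mathbf X_k$ is independent of these triples. There are at most $(n+1)^d$ joint empirical laws, and one with mutual information $J$ has conditional probability at most $e^{-nJ}$. So check (b) fails with probability at most $p(n+1)^de^{-n\lambda}\to0$.

Therefore $\mathbb P(\mathcal E_t)\ge(1-o(1))/(1+L\varepsilon_n^\beta)\to1$. This proves part 1.

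If only $\rho<\bar C(t)$, choose $r$ as above with $A(r)>\rho+4\eta$ and omit check (b). Lemma 2 did not use $B_t$, and it gives $N\le L$ with probability tending to one. Hence $\liminf\mathbb P(\mathcal E_t)\ge1/L$. ∎

### B.4 Two lemmas for the converses

Write $\mathbb P_j$ for the law of the data given $\theta=j$. For a pair $(j,\mathcal S)$, let $\hat r_{j,\mathcal S}(x,y)$ be the fraction of the units with $(X_{ij},Y_i)=(x,y)$ that lie outside $\mathcal S$, with $0/0=0$. Call the pair *regular* if the empirical law of $(\mathbf X_j,\mathbf Y,\tilde{\mathbf Z}^{\mathcal S})$ is within $n^{-1/4}$ of $\tilde P_{\hat r_{j,\mathcal S}}$. Regularity depends only on $(\mathbf X_j,\mathbf Y,\mathbf Z_{\mathcal S^c})$.

**Lemma 3.** For any ignorable rule, $(\theta,\hat{\mathcal S})$ is regular with probability $1-O(n^{-1/2})$.

*Proof.* Given $(\theta,\mathbf X,\mathbf Y)$, the $Z_i$ are independent with laws $P(\cdot\mid X_{i\theta},Y_i)$. By ignorability, the assignments in $\hat{\mathcal S}$ keep this law when we also condition on the report. Thus
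$$\sum_{i\in\hat{\mathcal S}}\mathbf 1\{X_{i\theta}=x,Y_i=y\}\big(\mathbf 1\{Z_i=z\}-P(z\mid x,y)\big)$$
has second moment at most $n$. The same is true of the sum over $[n]$. So the sum over $\hat{\mathcal S}^c$ has second moment at most $4n$. The frequencies of $(X_{i\theta},Y_i)$ have variance at most $1/n$. Chebyshev's inequality finishes the proof. ∎

**Lemma 4 (soft covering).** Let $\nu$ be a law on $\mathcal X^n$ with density $f$ relative to $\mu^{\otimes n}$. Suppose that $\nu(G)\ge1-\varepsilon$ and that $f\le Me^{-n\eta}$ on $G$. If $\xi_1,\dots,\xi_M$ are i.i.d. with law $\mu^{\otimes n}$, then
$$\mathbb P\Big(\frac1M\sum_{k=1}^Mf(\xi_k)\mathbf 1_G(\xi_k)<1-2\varepsilon\Big)\le\exp\big(-\varepsilon^2e^{n\eta}/2\big).$$

*Proof.* The variable $V=f(\xi_1)\mathbf 1_G(\xi_1)$ is nonnegative, with $\mathbb EV\ge1-\varepsilon$ and $\mathbb EV^2\le Me^{-n\eta}$. For $h\ge 0$ we have $\mathbb Ee^{-hV}\le\exp(-h\mathbb EV+h^2\mathbb EV^2/2)$. Chernoff's bound with $h=\varepsilon/\mathbb EV^2$ gives the claim. ∎

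This bound is doubly exponential, so it survives a union bound over all sets that a rule might unblind.

### B.5 Converses in Theorem 1

Fix a sequence of ignorable rules and write $\hat r=\hat r_{\theta,\hat{\mathcal S}}$. For any fixed $\eta>0$ and large $n$, the event $\mathcal E_t$ and regularity together imply $\hat r\in\mathcal R_{(1+\eta)t}$. When $t=0$ this holds because $\hat r$ vanishes exactly on $\mathcal X_+\times\mathcal Y$.

**Step 1: the constraint $A$.** We show that
$$\mathbb P\big(\hat\jmath=\theta,\ (\theta,\hat{\mathcal S})\text{ regular},\ A(\hat r)<\rho-\eta\big)\to0.\tag{5}$$
The profile $\hat r$ takes polynomially many values. Fix one value $r$ with $A(r)<\rho-\eta$. Under a reference law $\mathbb Q$, let $\mathbf X$ have i.i.d. entries with law $\mu$, independently of i.i.d. pairs $(Y_i,Z_i)$ with law $P(y)Q_r(z\mid y)$.

The density of $(\mathbf X,\mathbf Y,\mathbf Z_{\mathcal S^c})$ under $\mathbb P_j$ relative to $\mathbb Q$ is $\exp\sum_i\ell_r(X_{ij},Y_i,\tilde Z_i^{\mathcal S})$. If $(j,\mathcal S)$ is regular and $\hat r_{j,\mathcal S}=r$, this density is at most $e^{n(\rho-\eta)+O(n^{3/4})}$. By ignorability, $v_{j,\mathcal S}$ is a function of the same variables. So the value $r$ contributes at most
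$$\frac1p\,e^{n(\rho-\eta)+O(n^{3/4})}\sum_{j,\mathcal S}\mathbb E_{\mathbb Q}v_{j,\mathcal S}\le e^{-n\eta+o(n)}$$
to (5). Summing over $r$ proves (5).

If $\rho>\bar C(t)$, then for small $\eta$ every $r\in\mathcal R_{(1+\eta)t}$ has $A(r)<\rho-\eta$. Lemma 3 and (5) give $\mathbb P(\mathcal E_t)\to0$, completing part 3.

**Step 2: one joint law for all remaining profiles.** Let $\rho>C(t)$ and
$$K_\eta=\{r\in\mathcal R_{(1+\eta)t}:A(r)\ge\rho-\eta\}.$$
Call $(j,\mathcal S)$ *good* if it is regular and $\hat r_{j,\mathcal S}\in K_\eta$. By Lemma 3 and (5),
$$\mathbb P(\mathcal E_t)\le\mathbb P\big(\hat\jmath=\theta,\ (\theta,\hat{\mathcal S})\text{ good}\big)+o(1).\tag{6}$$
We may assume that $K_\eta$ is nonempty for every $\eta>0$, since otherwise we are done.

The sets $K_\eta$ are convex and compact, and they decrease to $K_0$ as $\eta\downarrow0$. On $K_0$ we have $B_t\le C(t)<\rho$. So we can fix $\eta>0$ with $B_t\le\rho-4\eta$ on $K_\eta$. Because $b$ is affine in $r$ and convex and continuous in $T$, the minimax theorem gives a single $T\in\mathcal T_t$ with
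$$b(r,T)\le\rho-4\eta\quad\text{for all }r\in K_\eta.\tag{7}$$

**Step 3: two planted candidates.** For $j\ne k$, let $\mathbb P_{jk}$ make the quadruples $(X_{ij},X_{ik},Y_i,Z_i)$ i.i.d. with law $T$, and all other biomarker entries independent with law $\mu$. Symmetry of $T$ gives $\mathbb P_{jk}=\mathbb P_{kj}$.

Suppose $(j,\mathcal S)$ is good. Put $\nu_i=T_{X_{ij},Y_i,Z_i}$ for $i\notin\mathcal S$ and $\nu_i=T_{X_{ij},Y_i}$ for $i\in\mathcal S$. Let $f_{j,\mathcal S}$ be the density of $\nu=\bigotimes_i\nu_i$ relative to $\mu^{\otimes n}$. On this event, the density of $(\mathbf X,\mathbf Y,\mathbf Z_{\mathcal S^c})$ under $\mathbb P_{jk}$ relative to $\mathbb P_j$ is $f_{j,\mathcal S}(\mathbf X_k)$. This uses the marginal constraints in $\mathcal T_t$. When $t=0$, goodness forces $X_{ij}\in\mathcal X_-$ for all $i\notin\mathcal S$, so the weaker constraints suffice.

Under $\nu$, the variable $\log f_{j,\mathcal S}$ is a sum of independent, uniformly bounded terms. By regularity, (4) and (7), its mean is
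$$\sum_iD(\nu_i\|\mu)=n\,b(\hat r_{j,\mathcal S},T)+O(n^{3/4})\le n(\rho-3\eta)$$
for large $n$. Fix $\varepsilon\in(0,1/2)$. For large $n$, the set $G=\{\log f_{j,\mathcal S}\le n(\rho-2\eta)\}$ then satisfies the conditions of Lemma 4 with $M=p-1$.

Under $\mathbb P_j$, the columns $\mathbf X_k$, $k\ne j$, are independent of $(\mathbf X_j,\mathbf Y,\mathbf Z)$. Condition on the latter and take a union bound over the $2^n$ sets $\mathcal S$. With probability $1-o(1)$, uniformly in $j$,
$$\Lambda_{j,\mathcal S}:=\frac1{p-1}\sum_{k\ne j}f_{j,\mathcal S}(\mathbf X_k)\ge1-2\varepsilon\quad\text{for every good }(j,\mathcal S).$$

Let $v_j=\sum_{\mathcal S}v_{j,\mathcal S}$. For every data set, $v_j+v_k\le1$. Averaging over ordered pairs $j\ne k$, and using symmetry and then ignorability, we obtain
$$
\begin{aligned}
\frac12&\ge\frac1{p(p-1)}\sum_{j\ne k}\mathbb E_{jk}v_j
\ \ge\ \frac1p\sum_{j,\mathcal S}\mathbb E_j\big[v_{j,\mathcal S}\mathbf 1\{(j,\mathcal S)\text{ good}\}\Lambda_{j,\mathcal S}\big]\\
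&\ge(1-2\varepsilon)\Big\{\mathbb P\big(\hat\jmath=\theta,\ (\theta,\hat{\mathcal S})\text{ good}\big)-o(1)\Big\}.
\end{aligned}
$$
Combining this with (6) and letting $\varepsilon\to0$ proves part 2. ∎

### B.6 Proof of Theorem 2

**Achievability.** Choose $s$ with $A(s)>\rho$ and loss strictly below $t$, or $s=0$ if $t=0$. Unblind unit $i$ independently with probability $s(Y_i)$. The outcomes and masked assignments are then the output of a memoryless channel with input $\mathbf X_\theta$ and mutual information $A(s)$. By Shannon's random coding theorem, maximum likelihood finds $\theta$ with probability tending to one. Report the blinded units with $X_{i\hat\jmath}\in\mathcal X_+$. The law of large numbers controls the loss.

**Converse.** By continuity, choose $\eta>0$ with $C_{\rm seq}(t+\eta)<\rho-4\eta$. As the rule runs, let $\hat s(y)$ be the fraction of the units with outcome $y$ that have been unblinded. Interrupt the rule as soon as $A(\hat s)\ge\rho-4\eta$. Let $R$ be the unblinded set at interruption, or at termination if there is no interruption.

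Call a triple $(\mathbf y,R,\mathbf z_R)$ *balanced* if the empirical law of $(\mathbf y,\tilde{\mathbf z}^{R^c})$ is within $n^{-1/4}$ of the $(Y,\tilde Z)$-marginal of $\tilde P_{\hat s}$, and $A(\hat s)\le\rho-3\eta$.

Under a reference law $\mathbb Q$, let $\mathbf X$ have i.i.d. entries with law $\mu$, independently of i.i.d. pairs $(Y_i,Z_i)$ with law $P(y,z)$. The interrupted rule is sequential, so the argument of Lemma 3 gives the first condition with $\mathbb Q$-probability $1-o(1)$. On that event one unblinding changes $A(\hat s)$ by $O(1/n)$, which gives the second condition.

For a balanced triple, put $\nu_i=P(X\in\cdot\mid y_i,z_i)$ for $i\in R$ and $\nu_i=P(X\in\cdot\mid y_i)$ otherwise. Let $f$ be the density of $\nu=\bigotimes_i\nu_i$ relative to $\mu^{\otimes n}$. The density of $(\mathbf X,\mathbf Y,\mathbf Z_R)$ under $\mathbb P_j$ relative to $\mathbb Q$ is $f(\mathbf X_j)$.

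Let $G$ consist of the $\xi\in\mathcal X^n$ for which the empirical law of $(\xi,\mathbf y,\tilde{\mathbf z}^{R^c})$ is within $2n^{-1/4}$ of $\tilde P_{\hat s}$. Chebyshev's inequality gives $\nu(G)=1-o(1)$, uniformly over balanced triples. On $G$, for large $n$,
$$\log f=nA(\hat s)+O(n^{3/4})\le n(\rho-2\eta).$$

Apply Lemma 4 with $M=p$, and take a union bound over the at most $(3|\mathcal Y|)^n$ triples. The probability that the interrupted rule produces a given set $R$ depends on the assignments only through $\mathbf Z_R$. So for every $\varepsilon\in(0,1/2)$,
$$\mathbb P(\text{balanced},\ \mathbf X_\theta\in G)=\mathbb E_{\mathbb Q}\Big[\mathbf 1\{\text{balanced}\}\frac1p\sum_jf(\mathbf X_j)\mathbf 1_G(\mathbf X_j)\Big]\ge1-2\varepsilon-o(1).$$
This event therefore has probability tending to one. We work on it and distinguish two cases.

If the rule was interrupted, then $A(\hat s)>C_{\rm seq}(t+\eta)$, so $\mathbb E[\hat s(Y)\mid X\in\mathcal X_+]>t+\eta$, where $\hat s$ is held fixed in the expectation. Since $\mathbf X_\theta\in G$, the rule has unblinded a fraction at least $t+\eta-o(1)$ of $\mathcal S^*$. So $\mathcal E_t$ fails.

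If it was not interrupted, $\hat\jmath$ is a function of $(\mathbf X,\mathbf Y,\mathbf Z_R)$ and external randomness. By the same change of measure, the probability that this case occurs with $\hat\jmath=\theta$ is at most $p^{-1}e^{n(\rho-2\eta)}\to0$. ∎

### B.7 Proof of Proposition 2

*Part 1.* The only $s\in\mathcal R_0$ is $s=0$, so $C_{\rm seq}(0)=I(X;Y)$. By monotonicity, the optimal profile for $C(0)$ is $r=\mathbf 1_{\mathcal X_-}$. Clearly $A(r)>I(X;Y)$ exactly when the stated condition holds. For $T\in\mathcal T_0$,
$$b(r,T)=I(X;Y)+I_T(X';X\mid Y)+\sum_{x\in\mathcal X_-,\,y}P(x,y)\,I_T(X';Z\mid x,y).$$
Suppose this equals $I(X;Y)$. Then every $T(x,x',y)$ is positive, and $T(z\mid x,x',y)=P(z\mid x,y)$ for $x\in\mathcal X_-$. Symmetry gives $P(\cdot\mid x,y)=P(\cdot\mid x',y)$ for all $x,x'\in\mathcal X_-$. So the stated condition also implies $B_0(r)>I(X;Y)$.

*Part 2.* For binary outcomes, $P(Z=1\mid x,Y=1)>e$ if and only if $x\in\mathcal X_+$. Likewise, $P(Z=1\mid x,Y=0)<e$ if and only if $x\in\mathcal X_+$. So for each $y$, some $x\in\mathcal X_-$ has $P(\cdot\mid x,y)\ne P(\cdot\mid y)$. In particular $I(X;Z\mid Y=y)>0$.

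An optimal $s$ therefore has loss exactly $t$. Outside the two exceptional values of $t$, this forces $0<s(y_0)<1$ for some $y_0$. Let $r=s$ on $\mathcal X_+\times\mathcal Y$ and $r=1$ elsewhere.

In stratum $y_0$, the objective defining $A(s)$ is uniquely minimized at $Q=P(\cdot\mid y_0)$. Passing to $r$ adds a nonnegative term that is positive at this $Q$. Hence $A(r)>A(s)$.

For $T\in\mathcal T_t$, the chain rule gives
$$b(s,T)=A(s)+\sum_yP(y)\big[\{1-s(y)\}I_T(X';X\mid y)+s(y)I_T(X';X\mid Z,y)\big].$$
If both terms vanished at $y_0$, then $\sum_zP(z\mid y_0)P(x\mid y_0,z)^2=P(x\mid y_0)^2$ for every $x$. This would make $X$ and $Z$ independent given $Y=y_0$, which is false. Hence $B_t(r)\ge B_t(s)>A(s)$. ∎

### B.8 Proof of Proposition 3

Here $Y$ is uniform and independent of $X$. The sign $U=(2Z-1)(2Y-1)$ has conditional mean $\delta g(X)$ given $(X,Y)$. Both outcome strata carry information $I_\delta=\tfrac12\delta^2\operatorname{Var}g(X)+o(\delta^2)$, so $C_{\rm seq}(t)=tI_\delta$.

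The map $(y,z)\mapsto(1-y,1-z)$ preserves the model. By concavity, we may take $r$ to depend only on $x$. By monotonicity, the optimal profile in both claims is $1$ on $\mathcal X_-$ and $t$ on $\mathcal X_+$. For this profile,
$$\frac{2A(r)}{\delta^2}\to\min_c\mathbb E\big[r(X)\{g(X)-c\}^2\big],\qquad
\frac{2B_t(r)}{\delta^2}\to\min_F\mathbb E\big[r(X)\{F(X,X')-g(X)\}^2\big].\tag{8}$$
In (8), $X$ and $X'$ are independent with law $\mu$, and $F$ ranges over symmetric functions with $\mathbb EF(x,X')=g(x)$ whenever $r(x)>0$.

The first limit is a Taylor expansion. For the upper bound in the second, use $T=\mu(x)\mu(x')\{1+u\delta F(x,x')\}/4$, where $u=(2z-1)(2y-1)$.

For the lower bound, take an optimal $T$. It has $I_T(X';X,Y)=O(\delta^2)$, so $T(x,x',y)\to\mu(x)\mu(x')/2$. Put $F_y(x,x')=\mathbb E_T[U\mid x,x',y]/\delta$. Pinsker's inequality gives
$$b(r,T)\ge\frac{\delta^2}2\sum_{x,x',y}T(x,x',y)\,r(x)\{F_y(x,x')-g(x)\}^2 .$$
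Thus $F_y$ stays bounded wherever $r(x)>0$ or $r(x')>0$. Every subsequential limit is feasible in (8), once we set it to zero on the remaining pairs. This proves (8).

*Zero loss.* Let $V=\operatorname{Var}\{g(X)\mid X\in\mathcal X_-\}$. The first minimum in (8) is $(1-q)V$. Put $a(x)=\{g(x)-\mathbb E[g(X)\mid X\in\mathcal X_-]\}r(x)$ and
$$h(x,x')=a(x)r(x')-a(x')r(x)-(1-q)a(x).$$
The function $h$ vanishes unless $x\in\mathcal X_-$, and $\mathbb Eh^2=(1-q)^2(1+q)V$. The first two terms of $h$ form an antisymmetric function, so every feasible $F$ satisfies
$$\mathbb E[h(X,X')\{F(X,X')-g(X)\}]=-(1-q)^2V .$$
By Cauchy–Schwarz, the second minimum is at least $(1-q)^2V/(1+q)$. Equality holds for $F(x,x')=g(x)-h(x,x')/(1+q)$ on $\mathcal X_-\times\mathcal X$. This function is symmetric on $\mathcal X_-^2$ and has the required means, so it extends to a feasible $F$. The second minimum is the smaller one, which proves (2).

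*Two levels.* The case $t=0$ follows from (2), so let $t>0$. Rescale so that the two values of $g$ differ by $1$. The first minimum in (8) is
$$\frac{q(1-q)t}{1-q+qt}.$$
The constraint on the means gives $F(x,x')-g(x)=k(x)\{g(x')-\mathbb Eg(X)\}$ for some function $k$. Symmetry of $F$ is equivalent to $\mathbb Ek(X)=1$. The second minimum is therefore
$$q(1-q)\min_{\mathbb Ek=1}\mathbb E[rk^2]=\frac{q(1-q)}{\mathbb E[1/r]}=\frac{q(1-q)t}{q+(1-q)t}.$$
Taking the smaller of the two and dividing by $\operatorname{Var}g(X)=q(1-q)$ gives (3). ∎

### B.9 Proof of Proposition 4

We follow Section B.3, allowing any $P\in\mathcal P$ in the definition of credibility. Two steps change.

In Lemma 1, the limits $\Phi(T)$ and $\Phi(T^\dagger)$ have marginals $\tilde P'_r$ and $\tilde P''_r$ for some $P',P''\in\mathcal P$. Then $\bar T$ belongs to the set $\mathcal T_t$ defined by $(P'+P'')/2\in\mathcal P$. This gives the same contradiction.

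In Lemma 2, cover $\mathcal P$ by finitely many balls of radius $\gamma$ with centres in $\mathcal P$. The modified check (a) puts the empirical law within $2\gamma$ of $\tilde P_r$ for one of the centres $P$. The functions $\ell_r$ are bounded uniformly over $\mathcal P$. So for small $\gamma$, the bound on $\mathbb Eu_j$ changes only by a constant factor, and the rest of the proof is unchanged. ∎
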